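\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title[Reachable sets of a semi-Lagrangian scheme]{The reachable set of a semi-Lagrangian scheme for drift control: sharp total variation estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The probability distributions computed with the semi-Lagrangian scheme of stochastic control may oscillate. We ask how far a discrete controller can amplify these oscillations. The diffusion has identity volatility, a bounded initial condition, and a bounded Lipschitz controlled drift with convex velocity sets. The time step is $h$ and the grid is uniform, with step $\delta\le\sqrt h/10$. We prove that the Hausdorff distance, in total variation, between the discrete and the continuous sets of reachable distributions is of exact order $\min(1,\nu+\sqrt h/\nu)$, where $\nu$ is the viscosity created by interpolation. Convergence therefore requires $\delta\gg h^{3/4}$, and the best possible order is $h^{1/4}$. For the dynamics $\mathrm dX=u\dd t+\mathrm dW$, we show that at the threshold a cost depending on the density is replaced in the limit by an effective cost, given by a control problem on a torus. A modified scheme has error $O(\sqrt h\,|\log h|)$.
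\end{abstract}

\maketitle

\section{Introduction}

\subsection{Contributions of the article}

\paragraph{Context}

In the mean-field type control problems studied by Pfeiffer \cite{Pfe}, a function $\chi$ is minimized over the set $\cR$ of distributions that a controlled diffusion can have at time $T$. The two algorithms of \cite{Pfe} replace the diffusion by the semi-Lagrangian Markov chain of Camilli and Falcone \cite{CF}, with time step $h$ and space step $\delta$. They therefore search the set $\cR_h$ of distributions reachable by the chain, or its convex hull.

It is reported in \cite[Section 5]{Pfe} that the computed distributions oscillate. This does no harm to the costs used there, which are continuous for a Wasserstein distance. It matters for costs depending on the density and for discontinuous terminal costs. Moreover, an optimizer which chooses a control at every node can amplify the oscillations when this lowers the cost. We are led to the following question: \emph{for which step sizes does $\cR_h$ converge to $\cR$ in total variation, and at what rate?}

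\paragraph{Description of the results}

We answer this question in any dimension $n$, for identity volatility and a uniform grid of $\R^n$ with $\delta\le\sqrt h/10$. The drift is bounded and Lipschitz, with convex velocity sets which are not all singletons, and the initial condition is bounded. The dynamics of test cases 1 to 3 of \cite{Pfe} are of this form. Let $\theta$ be the fractional part of $\sqrt{nh}/\delta$. Interpolation adds the viscosity
\[
\nu=\theta(1-\theta)\frac{\delta^2}{nh}.
\]
Theorem \ref{thmMain} states that the Hausdorff distance between $\cR_h$ and $\cR$ in total variation is bounded above and below by constant multiples of
\[
\min\Big(1,\ \nu+\frac{\sqrt h}{\nu}\Big).
\]
If $\theta$ stays away from $0$ and $1$, convergence thus holds if and only if $h^{3/4}\ll\delta\ll h^{1/2}$. The best order is $h^{1/4}$, obtained for $\delta$ of order $h^{5/8}$. The regime $\delta\le h$, which is the one used in \cite{Pfe}, never gives convergence in total variation.

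The second term has a simple origin. The random steps of the scheme have length $a=\sqrt{nh}$, so they do not change the position modulo $a$. This reduced position is moved only by the drift, with a speed of order one, and by interpolation, with diffusivity $\nu$. The ratio $a/\nu$ measures the ability of the controller to concentrate it.

Theorem \ref{thmCost} makes this picture precise for $\mathrm dX=u\dd t+\mathrm dW$. It gives the limit of the discrete optimal values for costs containing a term $\int G(m(x))\dd x$, with $G$ Lipschitz, when $\delta/\sqrt h\to0$ and $\nu/a\to\kappa$. If $0<\kappa<\infty$, then $G$ is replaced by an effective integrand, defined through the reachable set of a controlled diffusion on a torus. If $\kappa=0$, we identify the limit for concave $G$. Finally, Proposition \ref{propFix} shows that box-shaped random steps remove the threshold.

\paragraph{Related work}

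Error bounds for semi-Lagrangian value functions are known for Lipschitz data \cite{CF,DJ}. Indicator functions are treated in \cite{ABZ} after a regularization. For the Fokker--Planck equation, Carlini and Silva \cite{CS} prove convergence in a weak topology of measures. Strong convergence of densities is available for implicit finite differences \cite{AP}. In total variation, Bencheikh and Jourdain \cite{BJ} obtain the order $1/2$ for an Euler scheme with bounded measurable drift and Gaussian increments. Rey \cite{Rey} treats smooth coefficients and increments having an absolutely continuous component. Neither result covers the chain considered here.

It is known that wide stencils damp some short wavelengths poorly: see Ferretti \cite{Fer}, who discusses the choice of the steps in this respect, and the Fourier analysis in \cite{RR}. Spurious high frequencies also play a central role in the control of discretized waves \cite{Zua}. To our knowledge, the estimate uniform over all feedbacks, the matching lower bound, and the effective cost are new. Three classical ideas are used in the proofs: the comparison of Duhamel formulas, as in \cite{BJ}, the extraction of a binomial part in local limit theorems \cite{McD}, and periodic unfolding \cite{CDG}.

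\paragraph{Structure of the article}

The setting is fixed below. Section \ref{sec2} contains a local limit theorem for the uncontrolled chain. The two-sided estimate is proved in section \ref{sec3}. Costs depending on the density are studied in section \ref{sec4}, and the modified scheme in section \ref{sec5}.

\subsection{Formulation of the problem and assumptions}

\paragraph{General notations}

We write $\|\cdot\|$ for the total variation norm, which is the $L^1$-norm for densities. The associated distance to a set is $\dist$, and the associated Hausdorff distance is $d_H$. The Wasserstein distance of order one is $d_1$, and $(e_i)$ is the canonical basis of $\R^n$. The letters $c$ and $C$ denote positive constants which do not depend on the step sizes or on the control.

\paragraph{Controlled SDE}

Let $U\subset\R^n$ be compact and let $W$ be an $n$-dimensional Brownian motion. Let $Y_0$ be independent of $W$, with distribution $m_0$. We denote by $\cR$ the set of distributions of $X_T$, where
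\[
\mathrm dX_t=b(X_t,u_t)\dd t+\mathrm dW_t,\qquad X_0=Y_0,
\]
and $u$ ranges over the $U$-valued processes adapted to $(Y_0,W)$.

\begin{hyp}\label{hypData}
The drift $b$ is bounded by $B$ and $L$-Lipschitz. The set $b(x,U)$ is convex for every $x$, and has more than one element for some $x$. The variable $Y_0$ is bounded.
\end{hyp}

\paragraph{The scheme}

We set $h=T/N$, $t_j=jh$, and $a=\sqrt{nh}$. The grid is $\delta\Z^n$. Each of its cubes is cut into $n!$ simplices according to the order of the coordinates (Kuhn's triangulation). The barycentric coordinates of $x\in\R^n$ define a probability measure $\alpha(x)$ on the grid.

A discrete feedback is a family $u_j(y)\in U$, for $0\le j<N$ and $y\in\delta\Z^n$. Its velocities are $v_j(y)=b(y,u_j(y))$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. The node $Z_0$ is drawn from $\alpha(Y_0)$, and $Z_{j+1}$ is drawn from
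\[
\alpha\big(Z_j+hv_j(Z_j)+a\xi_{j+1}\big).
\]
This is the chain of \cite[Section 3.2]{Pfe}, without truncation of the domain. We denote by $\mu_j$ the distribution of $Z_j$, and by $\cR_h$ the set of all $\mu_N$ obtained from discrete feedbacks.

A measure $\mu$ on the grid, with masses $\mu[y]$, is identified with the density equal to $\delta^{-n}\mu[y]$ on the cell $C_y=y+[-\delta/2,\delta/2)^n$. We recall that $\theta$ is the fractional part of $a/\delta$ and that $\nu=\theta(1-\theta)\delta^2/a^2$.

\begin{hyp}\label{hypSteps}
The space step satisfies $0<\delta\le\sqrt h/10$.
\end{hyp}

Both assumptions hold throughout, and $h$ is always smaller than a constant depending only on the data.

\section{Analysis of the scheme}\label{sec2}

\subsection{Technical results}

\paragraph{Feedback diffusions}

For $\nu\in[0,1]$ and a Borel vector field $\beta$ bounded by $B$, the equation
\begin{equation}\label{eqFeedback}
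\mathrm dX_t=\beta(t,X_t)\dd t+\sqrt{1+\nu}\dd W_t,\qquad X_0=Y_0,
\end{equation}
has a unique strong solution \cite{Ver}. Its distribution at time $t$ is denoted by $m^{\nu,\beta}(t)$. We call $\beta$ \emph{admissible} if $\beta(t,x)\in b(x,U)$ everywhere.

By Gy\"ongy's theorem \cite{Gyo}, an It\^o process with this volatility and a bounded adapted drift $\beta_t$ has the same time marginals as the solution of \eqref{eqFeedback} with $\beta(t,x)=\E[\beta_t\,|\,X_t=x]$. Using the convexity of $b(x,U)$ and a measurable selection, we get
\[
\cR=\{m^{0,\beta}(T)\,|\,\beta\text{ admissible}\}.
\]
The same theorem, applied to a random choice between two controls, shows that $\cR$ is convex.

Let $g_t=g^\nu_t$ be the centered Gaussian density with covariance $(1+\nu)tI$. For $k\in\{0,1\}$ and $0<r\le r'$, we have $\|\nabla^kg_r\|\le Cr^{-k/2}$ and
\begin{equation}\label{eqGauss}
\|\nabla^kg_{r'}(\cdot+z)-\nabla^kg_r\|\le Cr^{-k/2}\min\Big(1,\frac{|z|+\sqrt{r'-r}}{\sqrt r}\Big).
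\end{equation}
By It\^o's formula, $m=m^{\nu,\beta}$ satisfies
\begin{equation}\label{eqDuhamel}
m(t)=g_t*m_0-\sum_{i=1}^n\int_0^t\partial_ig_{t-s}*\big(\beta_i(s)m(s)\big)\dd s.
\end{equation}

\begin{lemma}\label{lemCont}
If $0<t\le t'\le T$ and $|z|+\sqrt{t'-t}\le\ell\le1/2$, then
\[
\|m(t',\cdot+z)-m(t)\|\le C\ell\,(t^{-1/2}+|\log\ell|).
\]
Moreover, $\|m^{\nu,\beta}(T)-m^{0,\beta}(T)\|\le C\nu$.
\end{lemma}

\begin{proof}
The first estimate follows from \eqref{eqGauss} and \eqref{eqDuhamel}. For the second one, note that $\|\nabla^kg_r^\nu-\nabla^kg_r^0\|\le C\nu r^{-k/2}$. The norm $f(t)$ of the difference at time $t$ thus satisfies $f(t)\le C\nu+C\int_0^t(t-s)^{-1/2}f(s)\dd s$. We iterate this inequality once and apply Gronwall's lemma.
\end{proof}

In particular, the tight family $\cR$ is relatively compact in $L^1$.

\paragraph{One step of the chain}

We write
\[
Z_{j+1}=Z_j+hv_j(Z_j)+a\xi_{j+1}+\eta_{j+1}.
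\]
Given the past and $\xi_{j+1}$, the rounding error $\eta_{j+1}$ is centered and bounded by $\sqrt n\,\delta$. Under $\alpha(x)$, the $i$-th coordinate has mean $x_i$ and takes only the two grid values surrounding $x_i$. The covariance matrix of $\alpha(x)$ is a $C\delta$-Lipschitz function of $x$. Hence
\begin{equation}\label{eqCov}
\operatorname{Cov}\big(\eta_{j+1}\,|\,Z_j,\ \xi_{j+1}=\pm e_i\big)=a^2\nu\,e_i\otimes e_i+O(h\delta).
\end{equation}

The increments of $Z$ are therefore $O(\sqrt h)$, with conditional mean $hv_j$ and conditional covariance $h(1+\nu)I+O(h\delta)$. All moments of $Z_j$ are uniformly bounded. Recall that martingales whose jumps tend uniformly to zero, and whose predictable covariations tend to $\kappa tI$, converge in law to $\sqrt\kappa\,W$ \cite[Theorem 7.1.4]{EK}. The usual weak convergence argument \cite[Chapter 10]{KD} then gives the following fact.

\begin{lemma}\label{lemWeak}
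Let $h\to0$ and $\nu\to0$. Any sequence of elements of the sets $\cR_h$ is relatively compact for $d_1$, and its limit points belong to $\cR$. If a fixed Lipschitz feedback is used, except possibly during the last $o(N)$ steps, then $\mu_N$ converges to the distribution that this feedback produces in the SDE.
\end{lemma}

Let $K$ be the distribution of one increment when the velocity is zero, and let $K^j$ be its $j$-th convolution power. For a measure $\mu$ on the grid, we set
\[
D_i\mu=\delta^{-1}\big(\mu(\cdot-\delta e_i)-\mu\big).
\]
Since the density of $\mu$ is constant on the cells, $\|\mu(\cdot+z)-\mu\|\le\sum_i|z_i|\,\|D_i\mu\|$ for all $z\in\R^n$.

On each simplex, the $i$-th derivative of an interpolated function is a difference quotient along an edge parallel to $e_i$. Integrating along a segment, we find $\alpha(x+hv)-\alpha(x)=h\sum_iv_iD_i\pi_i$, where the $\pi_i$ are probability measures on nodes near the segment. By induction,
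\begin{equation}\label{eqDiscDuhamel}
\mu_j=K^j*\mu_0+h\sum_{l<j}\sum_{y,i}\mu_l[y]\,v_{l,i}(y)\ \pi_{l,y,i}*D_iK^{j-l-1}.
\end{equation}
Here $\pi_{l,y,i}$ is a probability measure on the nodes within distance $C\sqrt h$ of $y$.

\subsection{A local limit theorem}

In this subsection, $\nu>0$.

\begin{lemma}\label{lemGrad}
For all $j\ge0$ and every set $A$ of nodes,
\[
\sum_{y\in A}\big|D_iK^j[y]\big|\le\frac{C}{\sqrt{h\nu(j+1)}}\Big(K^j(A)+K^j(A-\delta e_i)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The functional $\Delta(p,q)=\sum(p-q)^2/(p+q)$ is jointly convex. Let $p$ and $q$ be the binomial distributions with parameters $(M,\theta)$ and $(M+1,\theta)$. Then $q(k)\le p(k)+p(k-1)$ and
\[
p(k-1)-p(k)=q(k)\,\frac{k-(M+1)\theta}{(M+1)\theta(1-\theta)}.
\]
Thus $\Delta(p,p(\cdot-1))\le[(M+1)\theta(1-\theta)]^{-1}$.

Condition the uncontrolled chain on $\xi_1,\dots,\xi_j$ and on the rounding errors of the steps with $\xi_l\ne e_i$. Its displacement is then a constant plus $\delta e_i$ times a binomial variable with parameters $(M,\theta)$, where $M=\#\{l\,|\,\xi_l=e_i\}$. Since $\E[(M+1)^{-1}]\le2n/(j+1)$, convexity gives
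\[
\Delta\big(K^j,K^j(\cdot-\delta e_i)\big)\le\frac{2n}{(j+1)\theta(1-\theta)}=\frac{2\delta^2}{h\nu(j+1)}.
\]
We conclude with the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lemLLT}
For $j\ge1$, we have $\|K^j-g_{t_j}\|\le C(e^{-c\nu j}+j^{-1/2})$. For $j\ge0$,
\[
\|D_iK^j+\partial_ig_{t_{j+1}}\|\le C\varepsilon_j,\qquad\text{where}\quad
\varepsilon_j=\frac1{\sqrt h}\Big(\frac{e^{-c\nu j}}{\sqrt{\nu(j+1)}}+\frac1{j+1}\Big).
\]
\end{lemma}

\begin{proof}
If $\nu j<1$, the first bound is trivial and the second one follows from Lemma \ref{lemGrad}. Let $\nu j\ge1$. We take $a$ as the unit of length, so that the grid step is $\epsilon=\delta/a\le1/10$.

\emph{Step 1:} the symbol. On $[-\pi/\epsilon,\pi/\epsilon]^n$, we have $\widehat K(q)=\frac1n\sum_ik(q_i)$, where
\[
k(s)=\operatorname{Re}\big(e^{\ii s}r(s)\big),\qquad r(s)=e^{-\ii\epsilon\theta s}\big(1-\theta+\theta e^{\ii\epsilon s}\big).
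\]
In particular,
\begin{equation}\label{eqProd}
|\widehat K(q)|^{2j}\le\prod_{i=1}^n\exp\Big(-\frac{2j}n\big(1-|k(q_i)|\big)\Big).
\end{equation}
Since $|r(s)|^2=1-4\theta(1-\theta)\sin^2(\epsilon s/2)$, we have $1-|k(s)|\ge c\nu s^2$.

The set $\{|r|\ge1/2\}$ is an interval. On it, $k=|r|\cos\Psi$ with $|\Psi'-1|\le|r'/r|\le2\epsilon$. Outside it, $|k|\le1/2$. Hence the integral of $e^{-j(1-|k|)/n}$ over any interval of length at most one is $O(j^{-1/2})$. We split each exponent in \eqref{eqProd} into two halves, use one of these two bounds for each half, and sum over unit intervals. As $\sum_{l\ge1}l^2e^{-c\nu jl^2}\le Ce^{-c\nu j}$, this gives
\begin{equation}\label{eqHigh}
\int_{|q|_\infty>1}|q|^2|\widehat K(q)|^{2j}\dd q\le Cj^{-n/2}e^{-c\nu j}.
\end{equation}
For $|q|_\infty\le1$, we have $0\le\widehat K(q)\le1-c|q|^2$ and $\widehat K(q)=1-\frac{1+\nu}{2n}|q|^2+O(|q|^4)$. Therefore
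\begin{equation}\label{eqLow}
\big|\widehat K(q)^j-e^{-(1+\nu)j|q|^2/(2n)}\big|\le Cj|q|^4e^{-cj|q|^2}.
\end{equation}

\emph{Step 2:} from $L^2$ to $L^1$. Let $\gamma_j$ be the measure with masses $\epsilon^ng_{t_j}(y)$. Set $f_0=K^j-\gamma_j$ and $f_1=D_if_0$. The symbol of $D_i$ is bounded by $|q_i|$. By Poisson's formula, $\widehat\gamma_j$ is the periodization of the Gaussian in \eqref{eqLow}. Its non-central translates and its values on $|q|_\infty>1$ contribute $O(e^{-cj})$ to the norms below. Parseval's identity, \eqref{eqHigh} and \eqref{eqLow} yield
\[
\|f_p\|_{L^2}\le Cj^{-n/4}E_p,\qquad E_p=e^{-c\nu j}+j^{-1-p/2},\qquad p\in\{0,1\}.
\]
The total variation of $f_p$ outside the ball of radius $R\sqrt j$ is at most $CR^{-n}$. For $p=0$, this follows from Hoeffding's inequality. For $p=1$, we also use Lemma \ref{lemGrad} and $\nu j\ge1$. By the Cauchy--Schwarz inequality on the ball,
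\[
\|f_p\|\le C(R^{n/2}E_p+R^{-n}).
\]
The choice $R=E_p^{-2/(3n)}$ gives $\|f_p\|\le CE_p^{2/3}\le C(e^{-c\nu j}+j^{-(1+p)/2})$.

Finally, $\|\gamma_j-g_{t_j}\|\le Cj^{-1/2}$ and $\|D_i\gamma_j+\partial_ig_{t_{j+1}}\|\le Cj^{-1}$. Returning to the original unit divides derivatives by $a$. The factor $(\nu(j+1))^{-1/2}$ is obtained by decreasing $c$.
\end{proof}

\section{Convergence of the reachable set}\label{sec3}

\begin{theorem}\label{thmMain}
Under Assumptions \ref{hypData} and \ref{hypSteps}, there exist $c,C,h_0>0$, depending only on $n$, $T$, $b$, $U$ and $m_0$, such that for all $h\le h_0$,
\[
c\min\Big(1,\nu+\frac{\sqrt h}\nu\Big)\le d_H(\cR_h,\cR)\le C\min\Big(1,\nu+\frac{\sqrt h}\nu\Big).
\]
The minimum is understood to be $1$ if $\nu=0$. The same bounds hold with $\conv(\cR_h)$ in place of $\cR_h$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Convergence holds if and only if $\nu\to0$ and $\nu/\sqrt h\to\infty$. Since $\nu\le\delta^2/(4nh)$, it requires $\delta/h^{3/4}\to\infty$. The distance is never smaller than $ch^{1/4}$.
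\item The Hausdorff distance between convex sets is the uniform distance between their support functions on the dual unit ball. Hence
\[
d_H(\conv(\cR_h),\cR)=\sup_{\|\phi\|_\infty\le1}\Big|\inf_{\mu\in\cR_h}\int\phi\dd\mu-\inf_{m\in\cR}\int\phi\dd m\Big|.
\]
The theorem thus gives the worst-case error of discrete dynamic programming over bounded measurable terminal costs, averaged on the cells.
\item The steps used in \cite{Pfe} are $h=\delta=0.01$, with $n=1$. They give $a=10\delta$ and $\nu=0$.
\end{enumerate}
\end{remark}

\subsection{Upper estimate}

The next result requires no regularity of the drift.

\begin{proposition}\label{propUpper}
Let $\nu>0$. Let the Borel field $\beta$ and the discrete velocities $v_l(y)$ be bounded by $B$. Assume that each $v_l(y)$ lies within distance $L\sqrt n\,\delta$ of the mean of $\beta$ over $[t_l,t_{l+1}]\times C_y$. Then
\[
\|\mu_N-m^{\nu,\beta}(T)\|\le C\mathcal E,\qquad\text{where}\quad\mathcal E=\sqrt h\,\big(\nu^{-1}+|\log h|\big).
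\]
\end{proposition}

\begin{proof}
Let $m=m^{\nu,\beta}$ and $E_j=\|\mu_j-m(t_j)\|$. For $j\ge1$, define
\begin{equation}\label{eqSharp}
\mu_j^\sharp=g_{t_j}*m_0-h\sum_{l<j}\sum_y\mu_l[y]\,v_l(y)\cdot\nabla g_{t_j-t_l}(\cdot-y).
\end{equation}
By Lemma \ref{lemLLT} and \eqref{eqGauss},
\begin{equation}\label{eqTerm}
\big\|\pi_{l,y,i}*D_iK^r+\partial_ig_{t_{r+1}}(\cdot-y)\big\|\le C\varepsilon_r.
\end{equation}
Moreover, $h\sum_{r<N}\varepsilon_r\le C\mathcal E$ and $|Z_0-Y_0|\le\sqrt n\,\delta$. It follows from \eqref{eqDiscDuhamel} that
\[
\|\mu_j-\mu_j^\sharp\|\le CF_j,\qquad F_j=e^{-c\nu j}+(j+1)^{-1/2}+\mathcal E.
\]

Consider now \eqref{eqDuhamel} at time $t_j$. For $(s,x)\in[t_l,t_{l+1}]\times C_y$, we replace $\nabla g_{t_j-s}(\cdot-x)$ by $\nabla g_{t_j-t_l}(\cdot-y)$. By \eqref{eqGauss}, the total error is $O(\sqrt h\,|\log h|)$. The resulting expression has the form \eqref{eqSharp}, with $h\mu_l[y]v_l(y)$ replaced by the integral of $\beta m$ over the space-time cell. As the density of $\mu_l$ is constant on $C_y$,
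\begin{align*}
\sum_y\Big|\int_{t_l}^{t_{l+1}}\!\!\int_{C_y}\beta m-h\mu_l[y]v_l(y)\Big|
&\le B\int_{t_l}^{t_{l+1}}\|m(s)-\mu_l\|\dd s+Ch\delta\\
&\le Ch\big(E_l+(l+1)^{-1/2}+\mathcal E\big),
\end{align*}
where we used Lemma \ref{lemCont}. Altogether,
\[
E_j\le CF_j+C\sqrt h\sum_{l<j}(j-l)^{-1/2}E_l.
\]
After one iteration, the kernel of this inequality is bounded by $Ch$. The discrete Gronwall lemma gives
\[
E_N\le CF_N+C\sqrt h\sum_{l<N}(N-l)^{-1/2}F_l\le C\big(h/\nu+\sqrt h+\mathcal E\big)\le C\mathcal E.\qedhere
\]
\end{proof}

\subsection{Lower estimates}

We first show that the additional viscosity cannot be compensated by a change of control.

\begin{lemma}\label{lemVisc}
There is an admissible $\beta$ such that $\dist(m^{\nu,\beta}(T),\cR)\ge c\nu$ for all $\nu\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{\lambda x_1}$ with $\lambda>0$, and let $\phi_R=\phi/(1+\phi/R)$. Define $w(s,x)=\sup_u\E[\phi(X_s)]$ for the controlled SDE started at $x$, and define $w_R$ in the same way from $\phi_R$. Then $0\le w_R\uparrow w\le C\phi$. The function $w_R$ is a classical solution of
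\[
\partial_sw_R=\tfrac12\Delta w_R+\max_{u\in U}b(x,u)\cdot\nabla w_R,\qquad w_R(0)=\phi_R,
\]
see \cite[Chapter IV]{FS}. Each derivative of $\phi_R$ is bounded by $C\phi$, uniformly in $R$. The local $W^{2,p}$ and Schauder estimates \cite[Chapter IV]{LSU} thus bound the parabolic $C^{2+1/2}$-norm of $w_R$ on $[0,T]\times\{|x'-x|\le1\}$ by $C\phi(x)$. Consequently $|\Delta w_R|\le C\phi$, $\Delta w_R\to\Delta w$ locally uniformly, and $w$ solves the same equation.

Let $\gamma=\lambda^2/2-B\lambda$. For any control, $\E[\phi(X_{s+r})]\ge e^{\gamma r}\E[\phi(X_s)]$, so that $\partial_sw\ge\gamma w$. Trajectories started at $x$ and $x'$ with the same control and noise stay within distance $e^{LT}|x-x'|$, so that $|\nabla w|\le\lambda e^{LT}w$. We fix $\lambda$ large enough to have
\[
\tfrac12\Delta w\ge(\gamma-B\lambda e^{LT})w\ge w\ge\phi.
\]
For solutions of \eqref{eqFeedback}, $\E[\phi(X_t)]$ is bounded below and $\E[\phi(X_t)^2+|X_t|^2]$ is bounded above, uniformly in $t$, $\beta$ and $\nu$. We can therefore fix $R$ such that all of them satisfy $\E\int_0^T\frac12\Delta w_R(T-t,X_t)\dd t\ge c$.

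Let $\beta(t,x)\in b(x,U)$ be a Borel maximizer of the scalar product with $\nabla w_R(T-t,x)$. By It\^o's formula,
\[
\int\phi_R\dd m^{\nu,\beta}(T)\ge\int w_R(T,\cdot)\dd m_0+c\nu\ge\sup_{m\in\cR}\int\phi_R\dd m+c\nu.
\]
The lemma follows, since $\phi_R$ is bounded.
\end{proof}

We now construct a feedback which amplifies the oscillations.

\begin{lemma}\label{lemOsc}
Let $A>0$. If $h$ is small enough and $\nu\le Ah^{1/4}$, there exists $\mu\in\cR_h$ such that $\dist(\mu,\cR)\ge c\sqrt h/(\nu+\sqrt h)$.
\end{lemma}

\begin{proof}
\emph{Step 1:} two weakly damped modes. After relabelling the coordinates, Assumption \ref{hypData} provides an open ball $O$ and numbers $\bar v\in\R$, $r>0$ such that
\[
[\bar v-r,\bar v+r]\subset\{b_1(x,u)\,|\,u\in U\}\qquad\text{for all }x\in O.
\]
Let $Z^1_j$ be the first coordinate of $Z_j$. The conditional distribution of its increment depends only on the first component of the velocity. Set $\omega=2\pi/a$. For $k\in\{1,2\}$, let $\lambda_k$ be the expectation of $\exp(\ii k\omega(Z^1_{j+1}-Z^1_j))$ when this component is $\bar v$. The term $a\xi_{j+1}$ does not contribute, because $\omega a=2\pi$. Hence \eqref{eqCov} gives $1-C(\nu+\delta)\le|\lambda_k|\le1$.

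Fix a non-zero smooth function $\zeta$ with values in $[0,1]$ and compact support in $O$. Let
\[
J=\big\lfloor c_1/(\nu+\sqrt h)\big\rfloor,\qquad j_0=N-J.
\]
We choose $c_1>0$ so small that $|\lambda_k|^J\ge1/2$, and that a chain started in the support of $\zeta$ cannot leave $O$ in $J$ steps. Note that $J\ge ch^{-1/4}$. Up to time $j_0$ we use a fixed constant control. Set $\Gamma=\zeta(Z_{j_0})$. By Lemma \ref{lemWeak}, and because the limit distribution charges every ball, $p:=\E[\Gamma]\ge c$.

\emph{Step 2:} the feedback. For $j_0\le j\le N$ and $s\in\R$, let
\[
\psi_j(s)=\pm\operatorname{Re}\big(\lambda_1^{N-j}e^{\ii\omega s}\big)=|\lambda_1|^{N-j}\cos(\omega s+\varphi_j).
\]
The sign is the same for all $j$, and is chosen so that $\E[\Gamma\psi_{j_0}(Z^1_{j_0})]\ge0$. For $j\ge j_0$ and a node $y\in O$, put $S_j(y)=\sin(\omega y_1+\varphi_{j+1})$. We select a control for which
\[
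v_{j,1}(y)=\begin{cases}\bar v-r\operatorname{sign}S_j(y)&\text{if }|S_j(y)|\ge2/3,\\ \bar v&\text{otherwise.}\end{cases}
\]
The conditional expectation of $\psi_{j+1}(Z^1_{j+1})$ is an average of the piecewise linear interpolant of $\psi_{j+1}$ at points of $y_1+hv_{j,1}(y)+\{0,\pm a\}$. It equals $\psi_j(y_1)$ if $v_{j,1}(y)=\bar v$.

When the velocity varies, the slopes of the interpolant which are involved are averages of $\psi_{j+1}'$ over points whose phase differs from that of $y_1$, modulo $2\pi$, by at most $\omega(\delta+hB)\le0.64$. If $|S_j(y)|\ge2/3$, these slopes have the sign of $-S_j(y)$ and modulus at least $\omega/100$. Therefore, on $\{\Gamma>0\}$,
\begin{equation}\label{eqGain}
\E\big[\psi_{j+1}(Z^1_{j+1})\,|\,Z_0,\dots,Z_j\big]\ge\psi_j(Z^1_j)+c\sqrt h\,\mathbf 1_{\{|S_j(Z_j)|\ge2/3\}}.
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose that $\E[\Gamma\,\mathbf 1_{\{|S_j(Z_j)|\ge2/3\}}]\ge p/20$ for all $j_0\le j<N$. Summing \eqref{eqGain} gives $|\E[\Gamma e^{\ii\omega Z^1_N}]|\ge cJ\sqrt h$.
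\item Otherwise, there is a $j$ for which
\[
\big|\E[\Gamma e^{2\ii\omega Z^1_j}]\big|\ge\E\big[\Gamma(1-2S_j(Z_j)^2)\big]\ge\frac19\cdot\frac{19p}{20}-\frac p{20}=\frac p{18}.
\]
We then modify the feedback and use the component $\bar v$ in $O$ from time $j$ on. This gives $|\E[\Gamma e^{2\ii\omega Z^1_N}]|\ge p/36\ge cJ\sqrt h$.
\end{itemize}

\emph{Step 3:} conclusion. In both cases, $|\E[\Gamma e^{\ii k\omega Z^1_N}]|\ge cJ\sqrt h$ for some feedback and some $k\in\{1,2\}$. Let $f(x)=\zeta(x)e^{\ii k\omega x_1}$. Replacing $\Gamma$ by $\zeta(Z_N)$ costs $O(\sqrt{Jh})$. The mean of $f$ over $C_y$ is $f(y)\sin(s)/s+O(\delta)$, where $s=k\omega\delta/2\le\pi/5$. Thus
\[
\Big|\int f(x)\mu_N(x)\dd x\Big|\ge cJ\sqrt h-C\sqrt{Jh}.
\]
The translation by $\pi e_1/(k\omega)$ changes the sign of the exponential. By Lemma \ref{lemCont}, it follows that $|\int f\dd m|\le C\sqrt h\,|\log h|$ for all $m\in\cR$. Since $J\ge ch^{-1/4}$, both error terms are $o(J\sqrt h)$, and $\dist(\mu_N,\cR)\ge cJ\sqrt h$.
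\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
Given a discrete feedback, we set $\beta(t,x)=b(x,u_l(y))$ on $[t_l,t_{l+1})\times C_y$. Conversely, given an admissible $\beta$, we let $v_l(y)$ be the projection of its cell mean onto the convex set $b(y,U)$. If $\nu>0$, Proposition \ref{propUpper} applies in both cases. With Lemma \ref{lemCont}, it gives
\[
d_H(\cR_h,\cR)\le C(\nu+\mathcal E)\le C(\nu+\sqrt h/\nu),
\]
because $\nu+\sqrt h/\nu\ge2h^{1/4}$. The distance is also at most $2$. Since $\cR$ is convex, the upper bound extends to $\conv(\cR_h)$.

For both lower bounds, it is enough to find one $\mu\in\cR_h$ at the required distance from $\cR$. If $\nu\ge Ah^{1/4}$, we discretize the field of Lemma \ref{lemVisc}. For a large enough constant $A\ge1$, we obtain
\[
\dist(\mu_N,\cR)\ge c\nu-C\mathcal E\ge c\nu/2,
\]
and in this case $\nu\ge\sqrt h/\nu$. If $\nu\le Ah^{1/4}$, then $\min(1,\nu+\sqrt h/\nu)\le C\sqrt h/(\nu+\sqrt h)$, and Lemma \ref{lemOsc} applies.
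\end{proof}

\section{Cost functions depending on the density}\label{sec4}

In this section, $b(x,u)=u$ and the convex set $U$ contains $0$ in its interior. We consider
\[
\chi(m)=\chi_0(m)+\int_{\R^n}G(m(x))\dd x,
\]
where $\chi_0$ is $d_1$-continuous and $G:[0,\infty)\to\R$ is Lipschitz with $G(0)=0$.

\subsection{The cell problem}

Let $\Lambda$ be the lattice of integer vectors whose coordinates have an even sum. It is generated by the differences of the vectors $\pm e_i$. We equip $\T=\R^n/\Lambda$ with its uniform probability measure. The \emph{phase} of a point $x$ at time $j$ is
\[
\Theta_j(x)=x/a-je_1\in\T.
\]
The random directions cancel from its evolution:
\begin{equation}\label{eqPhase}
\Theta_{j+1}(Z_{j+1})=\Theta_j(Z_j)+\frac ha\,u_j(Z_j)+\frac{\eta_{j+1}}a.
\end{equation}
For $0<\kappa<\infty$, consider the controlled diffusion on $\T$
\begin{equation}\label{eqCell}
\mathrm d\Theta_s=u_s\dd s+\sqrt\kappa\dd W_s,\qquad u_s\in U.
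\end{equation}
Let $\cM_\kappa$ be the $L^1$-closure of the set of densities reachable from the uniform distribution, in any finite time. We define
\[
G_\kappa(r)=\inf_{\rho\in\cM_\kappa}\int_\T G\big(r\rho(z)\big)\dd z.
\]
This function is Lipschitz and vanishes at $0$. We also set $G_\infty=G$ and, if $G$ is concave, $G_0(r)=r\lim_{s\to\infty}G(s)/s$.

\begin{lemma}\label{lemCell}
Let $0<\kappa<\infty$.
\begin{enumerate}
\item The set $\cM_\kappa$ is convex and compact, and $\|\rho(\cdot+z)-\rho\|\le C|z|^{1/2}$ for all $\rho\in\cM_\kappa$. The densities reached by Lipschitz feedbacks are dense in it.
\item For a given feedback, the distributions of \eqref{eqCell} at time $S$ obtained from any two initial distributions differ by at most $Ce^{-cS}$.
\item For any initial distribution and any adapted control, the distribution at time $S$ lies within distance $Ce^{-cS}$ of $\cM_\kappa$.
\end{enumerate}
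\end{lemma}

\begin{proof}
The zero control preserves the uniform distribution, so the reachable sets increase with time. They are convex by Gy\"ongy's theorem, which we use on $\T$. The translation estimate follows from Duhamel's formula on the last unit of time, as in Lemma \ref{lemCont}. It implies compactness. A mollified feedback still takes values in $U$, and the corresponding distributions converge in total variation by Girsanov's theorem and Pinsker's inequality. This proves (1).

By Girsanov's theorem and the Cauchy--Schwarz inequality, the probability of being in a set $A$ after one unit of time is at least $c|A|^2$, from any starting point. One of $A$ and its complement has measure at least $1/2$. The transition kernel thus contracts the total variation distance by a factor $1-c/4$, which proves (2). Point (3) follows from (2) and Gy\"ongy's theorem.
\end{proof}

The same mollification shows that Lipschitz feedbacks reach a subset of $\cR$ which is dense for $\|\cdot\|$ and for $d_1$.

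\subsection{Limit of the optimal values}

\begin{theorem}\label{thmCost}
In the setting of this section, let $h\to0$, with $\delta/\sqrt h\to0$ and $\nu/a\to\kappa\in[0,\infty]$. If $\kappa=0$, assume that $G$ is concave. Then
\[
\inf_{\mu\in\cR_h}\chi(\mu)\longrightarrow\inf_{m\in\cR}\Big\{\chi_0(m)+\int_{\R^n}G_\kappa(m(x))\dd x\Big\}.
\]
\end{theorem}

If $G$ is convex and $\kappa>0$, then $G_\kappa=G$ by Jensen's inequality, and the limit is the true value. If $G$ is strictly concave and $\kappa<\infty$, then $G_\kappa(r)<G(r)$ for all $r>0$. As $\cR$ is relatively compact in $L^1$, the scheme then converges to a value strictly below the true one. This happens in particular whenever $\delta=o(h^{3/4})$.

\begin{proof}[Proof for $\kappa=\infty$ and $\kappa=0$]
Note that $\nu\to0$. The case $\kappa=\infty$ follows from Theorem \ref{thmMain} and the uniform moment bounds.

Let $\kappa=0$. The lower bound follows from $G\ge G_0$ and Lemma \ref{lemWeak}. For the upper bound, let $m$ be reached by a Lipschitz feedback. We use this feedback except during the last $\lfloor Sa/h\rfloor$ steps, where $S\to\infty$ and $Sa\to0$. During these steps, we take $u(y)=-r(y-P(y))/a$. Here $P(y)$ is a point of $a\Z^n$ nearest to $y$, and the constant $r>0$ is small enough to ensure $u(y)\in U$.

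Let $Q_j=\E|Z_j-P(Z_j)|^2$. Comparing $Z_{j+1}$ with the lattice point $P(Z_j)+a\xi_{j+1}$ and using \eqref{eqCov}, we find
\[
Q_{j+1}\le(1-rh/a)^2Q_j+Ch(\nu+\delta).
\]
Hence $Q_N/a^2\le Ce^{-rS}+C(\nu+\delta)/a\to0$. Together with tightness, this provides sets whose Lebesgue measure tends to $0$ and whose $\mu_N$-measure tends to $1$. For every $\epsilon>0$, we have $0\le G(s)-G_0(s)\le\min(Cs,\epsilon s+C_\epsilon)$. It follows that $\int(G-G_0)(\mu_N(x))\dd x\to0$. Finally, $\chi_0(\mu_N)\to\chi_0(m)$ by Lemma \ref{lemWeak}.
\end{proof}

\begin{proof}[Proof for $0<\kappa<\infty$]
Now $\nu$ is of order $\sqrt h$. In steps 1 to 4, $\mu=\mu_N$ is produced by an arbitrary sequence of feedbacks.

\emph{Step 1:} the density is locally almost periodic. Fix $\epsilon>0$ and let $J=\lceil\epsilon/\nu\rceil$. Formula \eqref{eqDiscDuhamel}, started at time $N-J$, and Lemma \ref{lemGrad} give, for small $h$,
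\[
\|\mu-K^J*\mu_{N-J}\|\le C\sqrt\epsilon,\qquad\|K^J(\cdot+az)-K^J\|\le C|z|/\sqrt\epsilon.
\]
In particular,
\begin{equation}\label{eqEqui}
\limsup_{h\to0}\ \sup_{|z|\le\epsilon}\|\mu(\cdot+az)-\mu\|\le C\sqrt\epsilon.
\end{equation}

Let $K_e$ be the distribution of an uncontrolled increment given that its direction is $e$. Let $M_e$ count the occurrences of $e$ among $J+1$ directions. The distribution of the total displacement given the directions depends only on these counts. Conditioning on $\xi_1=e$ multiplies the distribution of the counts by $2nM_e/(J+1)$, which tends to $1$ in $L^1$. Hence $\|K_e*K^J-K^{J+1}\|\to0$.

The measure $K_e$ is supported within distance $\delta=o(a)$ of $ae$, so $\|K^J(\cdot-ae)-K^{J+1}\|\to0$ for each $e$. Letting $\epsilon\to0$, we obtain $\|\mu(\cdot+ak)-\mu\|\to0$ for every $k\in\Lambda$. We can therefore choose integers $\ell\to\infty$, with $\ell a\to0$, such that
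\begin{equation}\label{eqPeriodic}
\max_{k\in\Lambda,\ |k|_\infty\le2\ell+3}\|\mu(\cdot+ak)-\mu\|\to0.
\end{equation}

\emph{Step 2:} unfolding. Let $Z'$ be uniform on the cell of $Z_N$, so that its density is $\mu$. Let $\Xi$ be independent and uniform on $[0,2\ell)^n$, and set $\bar Z=Z'-a\Xi$. We denote by $\bar\mu$ the density of $\bar Z$, and by $\rho_x$ the conditional density of $\Theta_N(Z')$ given $\bar Z=x$.

The product $\bar\mu(x)\rho_x(\Theta_N(x)+z)$ is the average of $\mu(x+az')$ over the points $z'\in[0,2\ell)^n$ congruent to $z$ modulo $\Lambda$. By \eqref{eqPeriodic},
\[
\sup_{|z|_\infty\le3}\int\big|\bar\mu(x)\rho_x(\Theta_N(x)+z)-\mu(x+az)\big|\dd x\to0.
\]
We average over $z\in[0,2)^n$ and use \eqref{eqEqui}. This gives
\begin{gather}
\int G(\mu(x))\dd x=\int_{\R^n}\!\int_\T G\big(\bar\mu(x)\rho_x(z)\big)\dd z\dd x+o(1),\label{eqUnfold}\\
\limsup_{h\to0}\ \sup_{|z|\le\epsilon}\int\bar\mu(x)\,\|\rho_x(\cdot+z)-\rho_x\|\dd x\le C\sqrt\epsilon.\label{eqEquiRho}
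\end{gather}

\emph{Step 3:} the densities $\bar\mu$ are relatively compact in $L^1$. We have $\bar\mu=\varphi*\mu$, where $\varphi$ is the uniform density on a cube of side $2\ell a$. The functions $\mu_N^\sharp$ of \eqref{eqSharp} are relatively compact in $L^1$, by \eqref{eqGauss}, the tightness of the $\mu_l$, and the Riesz--Kolmogorov criterion.

We compare \eqref{eqDiscDuhamel} and \eqref{eqSharp} term by term, with $r=N-l-1$. The difference of the initial terms tends to zero. For fixed $S\ge1$, the terms with $r\ge S/\nu$ contribute at most $Ce^{-cS}+o(1)$, by \eqref{eqTerm}. In the other terms we convolve with $\varphi$ and let the differences and derivatives act on $\varphi$. They contribute at most $C(S/\nu)h/(\ell a)\le CS/\ell$. Since $S$ is arbitrary, $\|\bar\mu-\varphi*\mu_N^\sharp\|\to0$. As $\ell a\to0$, the claim follows. In particular, if $\mu\to m$ for $d_1$, then $\|\bar\mu-m\|\to0$.

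\emph{Step 4:} identification of the profiles. Fix $S>0$ and let now $J=\lfloor Sa/h\rfloor$. Let $\mathcal G$ be the $\sigma$-algebra generated by $Z_{N-J}$, the last $J$ directions, and $\Xi$. Let $\lambda$ be the conditional distribution of $\Theta_N(Z_N)$ given $\mathcal G$. We introduce the $\mathcal G$-measurable variable
\[
\bar Y=Z_{N-J}+a\sum_{N-J<j\le N}\xi_j-a\Xi.
\]
By \eqref{eqCov}, $\E|\bar Z-\bar Y|\le C_Sa$. Since $\Xi$ is independent of the chain and of $Z'$, the distributions of $(\bar Z,\Theta_N(Z'))$ and $(\bar Y,\Theta_N(Z'))$ differ by at most $C_S/\ell$ in total variation. The phases of $Z'$ and $Z_N$ differ by $O(\delta/a)$.

Let $x\mapsto\mathcal N(x)$ be a measurable map taking finitely many values, all of them closed convex subsets of $\cM_\kappa$. The distance to a convex set is a convex function, so Jensen's inequality gives
\[
\int\bar\mu(x)\,d_1(\rho_x,\mathcal N(x))\dd x\le\E\big[d_1(\lambda,\mathcal N(\bar Y))\big]+o(1).
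\]
After mollification at scale $\epsilon$, the $L^1$-distance between two densities on $\T$ is at most $C/\epsilon$ times their $d_1$-distance. The mollification errors are $O(\sqrt\epsilon)$, by \eqref{eqEquiRho} and Lemma \ref{lemCell}. Optimizing in $\epsilon$, we obtain
\begin{equation}\label{eqProfile}
\limsup_{h\to0}\int\bar\mu(x)\dist(\rho_x,\mathcal N(x))\dd x\le C\limsup_{h\to0}\E\big[d_1(\lambda,\mathcal N(\bar Y))\big]^{1/3},
\end{equation}
where $C$ does not depend on $S$.

It remains to describe $\lambda$. We give each of the last $J$ steps the duration $h/a$. Conditionally on $\mathcal G$, the drift in \eqref{eqPhase} lies in $U$, and the terms $\eta_{j+1}/a$ are martingale increments which tend uniformly to zero. By \eqref{eqCov}, their predictable covariation at time $s$ is
\[
\nu\sum_{1\le l\le sa/h}\xi_{N-J+l}\otimes\xi_{N-J+l}+O(S\delta/a).
\]
By the law of large numbers, it tends to $\kappa sI$ uniformly on $[0,S]$, on $\mathcal G$-measurable events whose probability tends to one. Along any sequence of outcomes in these events, the martingale limit theorem and the convexity of $U$ show that every limit point of $\lambda$ is the distribution at time $S$ of a solution of \eqref{eqCell}. By Lemma \ref{lemCell},
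\begin{equation}\label{eqLambda}
\limsup_{h\to0}\E\big[d_1(\lambda,\cM_\kappa)\big]\le Ce^{-cS}.
\end{equation}

\emph{Step 5:} lower bound. Let $\mu$ be asymptotically optimal. Along a subsequence, $\mu\to m\in\cR$ for $d_1$. We apply \eqref{eqProfile} with $\mathcal N\equiv\cM_\kappa$, use \eqref{eqLambda}, and let $S\to\infty$. This shows that $\int\bar\mu(x)\dist(\rho_x,\cM_\kappa)\dd x\to0$. By \eqref{eqUnfold} and step 3,
\[
\chi(\mu)\ge\chi_0(\mu)+\int G_\kappa(\bar\mu(x))\dd x-o(1)\longrightarrow\chi_0(m)+\int G_\kappa(m(x))\dd x.
\]

\emph{Step 6:} upper bound. Let $m$ be reached by a Lipschitz feedback, and let $\epsilon>0$. Choose a finite net $\rho^1,\dots,\rho^q$ of $\cM_\kappa$, made of densities reached by Lipschitz feedbacks. If the net is fine enough, there is a measurable map $k:\R^n\to\{1,\dots,q\}$ such that
\[
\int_{\R^n}\!\int_\T G\big(m(x)\rho^{k(x)}(z)\big)\dd z\dd x<\int G_\kappa(m(x))\dd x+\epsilon.
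\]
After changing $k$ on a set of small $m$-measure, we may assume that its level sets have boundaries of Lebesgue measure zero. For large $S$, let $\mathbf u^k$ be a feedback on $[0,S]\times\T$ which steers the uniform distribution to $\rho^k$. We take it equal to zero on an initial interval and Lipschitz afterwards.

We use the feedback leading to $m$ up to time $N-J$, and then
\[
u_j(y)=\mathbf u^{k(y)}\big((j-N+J)h/a,\ \Theta_j(y)\big).
\]
Both $\mu_{N-J}$ and $\mu$ converge to $m$. The total displacement in the last $J$ steps tends to zero in probability, and so does $\bar Y-Z_{N-J}$. Hence, with probability tending to one, $k(Z_j)=k(\bar Y)$ for all $j\ge N-J$. The limit process in step 4 is then the solution of \eqref{eqCell} with the feedback $\mathbf u^{k(\bar Y)}$. By Lemma \ref{lemCell}(2),
\[
\limsup_{h\to0}\E\big[d_1(\lambda,\rho^{k(\bar Y)})\big]\le Ce^{-cS}.
\]
We apply \eqref{eqProfile} with $\mathcal N(x)=\{\rho^{k(x)}\}$, together with \eqref{eqUnfold} and step 3, and obtain
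\[
\limsup_{h\to0}\chi(\mu)\le\chi_0(m)+\int G_\kappa(m(x))\dd x+\epsilon+Ce^{-cS/3}.
\]
We let $S\to\infty$ and $\epsilon\to0$, and conclude by the density of such $m$ in $\cR$.
\end{proof}

\section{A modified scheme}\label{sec5}

The threshold comes from the gaps in the distribution of the random step, and it disappears when they are filled. Let $M$ be the integer such that
\[
M(M+1)\le3h/\delta^2<(M+1)(M+2).
\]
One mixture of the uniform distributions on $\delta\{-M,\dots,M\}$ and $\delta\{-M-1,\dots,M+1\}$ has variance $h$. Let $\widetilde K$ be the product of $n$ copies of this mixture.

In the modified chain, $Z_{j+1}$ is the sum of a node drawn from $\alpha(Z_j+hv_j(Z_j))$ and of an independent variable with distribution $\widetilde K$. Convolution with $\widetilde K$ can be computed by running sums, with a number of operations per node which does not depend on $M$. Let $\widetilde\cR_h$ be the reachable set of this chain.

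\begin{proposition}\label{propFix}
Under Assumptions \ref{hypData} and \ref{hypSteps}, $d_H(\widetilde\cR_h,\cR)\le C\sqrt h\,|\log h|$.
\end{proposition}

\begin{proof}
We take $\sqrt h$ as the unit of length, so that the grid step is $\epsilon\le1/10$ and $(2M+1)\epsilon\ge3.2$. The symbol of $\widetilde K$ is $\prod_ik(q_i)$, where $k$ is a mixture of two normalized Dirichlet kernels. Thus $|k(s)|\le\pi/(3.2|s|)$ for $1\le|s|\le\pi/\epsilon$. For $j\ge2$, this gives \eqref{eqHigh} with $e^{-cj}$ in place of $e^{-c\nu j}$. Estimate \eqref{eqLow} holds with the Gaussian $e^{-j|q|^2/2}$.

The measure $D_i\widetilde K$ has bounded norm and bounded support. The tail bound for $D_i\widetilde K^j=D_i\widetilde K*\widetilde K^{j-1}$ therefore follows from Hoeffding's inequality. Step 2 of the proof of Lemma \ref{lemLLT} now gives, in the original unit,
\[
\|\widetilde K^j-g^0_{t_j}\|\le Cj^{-1/2},\qquad\|D_i\widetilde K^j+\partial_ig^0_{t_j}\|\le Ch^{-1/2}j^{-1}.
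\]
These bounds are immediate for $j=1$.

Formula \eqref{eqDiscDuhamel} holds with $\widetilde K^j$ in the first term and $D_i\widetilde K^{j-l}$ in the sum. The proof of Proposition \ref{propUpper} then applies with $g^0$ and without the exponential terms. It yields $\|\mu_N-m^{0,\beta}(T)\|\le C\sqrt h\,|\log h|$. We match continuous and discrete feedbacks as in the proof of Theorem \ref{thmMain}.
\end{proof}

\paragraph{Conclusion}

For drift control with identity volatility, the numerical viscosity of the semi-Lagrangian scheme must tend to zero for consistency, and it must dominate $\sqrt h$ to prevent the controller from exploiting the grid. Our proofs use the translation invariance of the uncontrolled chain. They do not cover state-dependent or controlled volatilities, such as that of test case 4 of \cite{Pfe}, nor unstructured grids. The limit in Theorem \ref{thmCost} also remains to be determined when $\kappa=0$ and $G$ is not concave.

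\begin{thebibliography}{99}

\bibitem{AP} Y. Achdou and A. Porretta. Convergence of a finite difference scheme to weak solutions of the system of partial differential equations arising in mean field games. \emph{SIAM J. Numer. Anal.}, 54, 2016.

\bibitem{ABZ} M. Assellaou, O. Bokanowski, and H. Zidani. Error estimates for second order Hamilton--Jacobi--Bellman equations. Approximation of probabilistic reachable sets. \emph{Discrete Contin. Dyn. Syst.}, 35, 2015.

\bibitem{BJ} O. Bencheikh and B. Jourdain. Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.

\bibitem{CF} F. Camilli and M. Falcone. An approximation scheme for the optimal control of diffusion processes. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 29, 1995.

\bibitem{CS} E. Carlini and F. J. Silva. On the discretization of some nonlinear Fokker--Planck--Kolmogorov equations and applications. \emph{SIAM J. Numer. Anal.}, 56, 2018.

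\bibitem{CDG} D. Cioranescu, A. Damlamian, and G. Griso. The periodic unfolding method in homogenization. \emph{SIAM J. Math. Anal.}, 40, 2008.

\bibitem{DJ} K. Debrabant and E. R. Jakobsen. Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. \emph{Math. Comp.}, 82, 2013.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{Fer} R. Ferretti. A technique for high-order treatment of diffusion terms in semi-Lagrangian schemes. \emph{Commun. Comput. Phys.}, 8, 2010.

\bibitem{FS} W. H. Fleming and H. M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, second edition, 2006.

\bibitem{Gyo} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 1986.

\bibitem{KD} H. J. Kushner and P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, second edition, 2001.

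\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{McD} D. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.}, 24, 1980.

\bibitem{Pfe} L. Pfeiffer. Numerical methods for mean-field type optimal control problems. arXiv:1703.10001.

\bibitem{RR} C. Reisinger and J. Rotaetxe Arto. Boundary treatment and multigrid preconditioning for semi-Lagrangian schemes applied to Hamilton--Jacobi--Bellman equations. \emph{J. Sci. Comput.}, 72, 2017.

\bibitem{Rey} C. Rey. H\"ormander properties of discrete-time Markov processes. arXiv:2401.01167.

\bibitem{Ver} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39, 1981.

\bibitem{Zua} E. Zuazua. Propagation, observation, and control of waves approximated by finite difference methods. \emph{SIAM Rev.}, 47, 2005.

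\end{thebibliography}

\end{document}
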